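# OPTIMALITY CONDITIONS, DUALITY AND EXACT GENERALIZED LINEAR FRACTIONAL REPRESENTATIONS IN SEMIALGEBRAIC MULTIOBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the efficient frontiers of multiobjective generalized linear fractional programs, whose objectives are maxima of finitely many linear ratios on a polyhedron. With nonnegative denominators, the upper images of these programs are exactly the semialgebraic upper sets, and their efficient frontiers are exactly the semialgebraic sets in which no point dominates another. Hence every polynomial multiobjective program, convex or not, has the same upper image as such a fractional program in new variables. The polyhedron can be chosen bounded when the set of objective values is compact. A semialgebraic frontier with uniformly bounded trade-offs can be obtained with positive denominators, on a possibly unbounded polyhedron. The proofs rest on a theorem of the alternative whose multipliers are functions from one finitely generated cone. For semialgebraic problems, this theorem also gives necessary and sufficient optimality conditions and a dual without gap, with no generalized convexity and no constraint qualification. We obtain no explicit bound on the size of the programs.

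**Key words:** multiobjective generalized fractional programming, efficient frontier, optimality conditions, duality theorems, semialgebraic sets

**Mathematics Subject Classification:** 90C32, 90C29, 90C46, 14P10

## 1 Introduction

The subject of this paper is the multiobjective generalized linear fractional program

$$
\text{(LFVP)}\qquad \min\ E(x)=(E_1(x),\dots,E_p(x))^T\quad\text{s.t. } x\in X,
$$

where

$$E_i(x)=\max_{y\in Y}\frac{f_i(x,y)}{h_i(x,y)},\qquad i=1,\dots,p,$$

and

(a) $X$ is a polyhedron and $Y$ is a finite set;

(b) $f_i(\cdot,y)$ and $h_i(\cdot,y)$ are affine functions;

(c) for each $x\in X$ and each $i$, the numbers $h_i(x,y)$, $y\in Y$, are nonnegative and not all zero.

A ratio with zero denominator is read as $-\infty$ if its numerator is nonpositive, and as $+\infty$ otherwise. Thus, as in von Neumann's growth model [1], the inequality $E(x)\le e$ means

$$f_i(x,y)-e_ih_i(x,y)\le0\qquad\text{for all } i \text{ and } y. \tag{1.1}$$

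We compare (LFVP) with the general problem

$$\text{(VP)}\qquad \min\ G(x)=(G_1(x),\dots,G_p(x))^T\quad\text{s.t. }x\in S,$$

where the nonempty set $S\subset\mathbb R^n$ and the map $G$ are only assumed to be semialgebraic. This includes all polynomial programs, and the nondifferentiable fractional problem of Gao and Rong [2] whenever its data are semialgebraic. The *upper image* of a problem is the set of vectors in $\mathbb R^p$ that are greater than or equal to some objective value. The minimal points of the upper image form the *efficient frontier*.

Optimality conditions for minimax problems go back to Schmitendorf [3], and Crouzeix, Ferland and Schaible [4] developed duality for a maximum of linear ratios. Later work carried this theory to wider classes through generalized convexity, for example the $(C,\alpha,\rho,d)$-convexity of Yuan et al. [5]. Gao and Rong [2] treated several objectives by means of the parametric inequalities (1.1). Their necessary condition needs a constraint qualification, and their sufficient condition and duality theorems need generalized convexity. Without convexity one can use nonlinear separation [6], but checking the separation is again a nonconvex problem. For polynomial data, Magron, Henrion and Lasserre [7] and Nie and Yang [8] use hierarchies of semidefinite relaxations.

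It is natural to ask which nonconvex problems the fractional model can express exactly. Constant denominators give only polyhedral upper images, and even semidefinite constraints with additional variables miss some convex semialgebraic sets [9]. The closest results known to us are the following. De Oliveira Oliveira and Pudlák [10] represent monotone Boolean functions by monotone linear programs. Ashkenazi-Golan, Solan and Zseleva [11] characterize the values of matrix games that depend polynomially on one parameter. Vigeral and Viossat [12] obtain compact semialgebraic sets as projections of sets of Nash equilibria. The last two constructions are not subject to a monotonicity requirement. In (1.1), by contrast, a parameter may only multiply a nonnegative denominator.

In this paper we prove that (LFVP) nevertheless realizes every semialgebraic upper image, and therefore the upper image of every problem (VP). The key step is a theorem of the alternative for (VP) in which one finite list of multiplier functions serves all right-hand sides.

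Three ideas come from earlier work. The passage from a nonnegative factorization to a lifted linear system is due to Yannakakis [13]; see also [14]. Testing such a factorization in a tensor product of real closed fields is the method of Scheiderer [15]. Our connectedness argument is modelled on the semi-monotone sets of Basu, Gabrielov and Vorobjov [16]. The main new tool is a mean value theorem with positive coefficients in these tensor products (Lemma 3.3).

Section 2 fixes notation and gives an explicit example. Section 3 proves the theorem of the alternative and the optimality conditions. The representation theorems are in Section 4, and Section 5 treats duality.

## 2 Preliminaries

Inequalities between vectors are componentwise. A set $U\subset\mathbb R^p$ is an *upper set* if $U+\mathbb R^p_+=U$. An *antichain* is a set containing no two distinct points $a\le e$. We put

$$C_1=\mathbb R^p_+,\qquad C_2=\operatorname{int}\mathbb R^p_+,\qquad C_3=\mathbb R^p_+\setminus\{0\}.$$

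A point $\bar x\in S$ is *weakly efficient* if $G(\bar x)\notin G(S)+C_2$, and *efficient* if $G(\bar x)\notin G(S)+C_3$.

We use quantifier elimination and cell decomposition [17], and saturated elementary extensions [18]. Semialgebraic sets and functions over $\mathbb R$ keep their names when extended to a real closed field $K\supset\mathbb R$. For $a\in K^n$, let $K_a$ be the real closure of $\mathbb R(a)$ in $K$. It consists of the values at $a$ of the semialgebraic functions defined over $\mathbb R$. Two points have the same *type* if they satisfy the same polynomial inequalities over $\mathbb R$. In that case their fields are isomorphic over $\mathbb R$, by a map sending one point to the other.

Let $\mathcal O$ be the convex hull of $\mathbb R$ in $K$, and let $\mathfrak m$ be its ideal of infinitesimals. We write $\operatorname{st}:\mathcal O\to\mathbb R$ for the residue map and $v$ for the valuation. The value group $vK$ is a $\mathbb Q$-vector space. The field of Hahn series with exponents in $vK$ is denoted by $\mathbb R((vK))$; it is real closed. We recall two results.

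**Lemma 2.1** ([19, 20]). *(i) The ring $\mathcal O$ is henselian. If $\mathbb R\subset F_0\subset K$ is a subfield with divisible value group, then its real closure in $K$ is its henselization.*

*(ii) The valued field $K$ embeds over $\mathbb R$ into $\mathbb R((vK))$. If $K$ contains a real closed Hahn field $F=\mathbb R((vF))$, the embedding can be chosen to be the identity on $F$.*

Part (ii) is Kaplansky's uniqueness theorem for maximal immediate extensions. It is applied to the field generated by $F$ and a cross-section of $v$ that extends the cross-section of $F$.

**Lemma 2.2** (Pólya, see [21]). *If a real form in two variables $\xi,\eta$ is positive on $\mathbb R^2_+\setminus\{0\}$, then its product with a large power of $\xi+\eta$ has positive coefficients.*

Let $\mathbb R\subset F\subset K$ be real closed fields. Since $F$ is algebraically closed in $K$, the ring $K\otimes_FK$ is a domain. We work in its field of fractions, and write $b$ for $b\otimes1$ and $b'$ for $1\otimes b$.

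**Definition 2.3.** Let $T$ be the set of nonempty finite sums $\sum a_jb_j'$ with $a_j,b_j>0$. Let $P$ be the set of quotients of elements of $T$, and put $T_0=T\cup\{0\}$ and $P_0=P\cup\{0\}$. We write $x\preceq y$ if $y-x\in P_0$, and $|x|\preceq y$ if $-y\preceq x\preceq y$. Finally, let

$$B=\{x:|x|\preceq\gamma\text{ for some real }\gamma>0\},\qquad \mathfrak n=\{x:|x|\preceq\gamma\text{ for all real }\gamma>0\}.$$

The multiplication map $\mu(ab')=ab$ is positive on $T$, so $0\notin T$. The set $P$ is closed under sums, products and quotients.

**Remark 2.4.** We shall use the following rules.

(i) If $|x|\preceq y$ and $|z|\preceq w$, then $|xz|\preceq yw$, because
$$2(yw\pm xz)=(y+x)(w\pm z)+(y-x)(w\mp z).$$
Hence $B$ is a ring containing $\mathcal O$ and $\mathcal O'$, and $\mathfrak n$ is an ideal of $B$ containing $\mathfrak m$ and $\mathfrak m'$. For real $\gamma\neq0$, every element of $\gamma+\mathfrak n$ is a unit of $B$.

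(ii) Let $\varphi_1,\varphi_2$ be real binary forms of equal degree, with $\varphi_2>0$ on $\mathbb R^2_+\setminus\{0\}$. Then $\varphi_1(\xi,\eta)/\varphi_2(\xi,\eta)\in B$ for $\xi,\eta\in P$. To see this, apply Lemma 2.2 to $\varphi_2$ and to $\gamma\varphi_2\pm\varphi_1$ with $\gamma$ large.

(iii) For $b>0$ put $\delta(b)=(b-b')/(b+b')$. Then $|\delta(b)|\preceq1$ and $\delta(1/b)=-\delta(b)$. Also $\delta(\beta b)=\delta(b)$ for $0<\beta\in F$. Direct calculation gives

$$\delta(bc)=\frac{\delta(b)+\delta(c)}{1+\delta(b)\delta(c)},\qquad 1\pm\delta(b)\delta(c)\in P. \tag{2.1}$$

For rational $\theta=k/n>0$, write $b=\xi^n$ and factor out $\xi-\xi'$. Rule (ii) then gives

$$\delta(b^\theta)\in(P\cap B)\,\delta(b). \tag{2.2}$$

The next example shows our construction in a case where the multipliers can be written down.

**Example 2.5.** Let $\varphi$ be a polynomial of degree $d$ whose partial derivatives are positive on a box $Q=\prod_i[\underline e_i,\overline e_i]$. Suppose that $\Gamma=\{a\in Q:\varphi(a)=0\}$ is nonempty. For $a,e\in Q$ we have

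$$\varphi(a)-\varphi(e)=\sum_i\lambda_i(a,e)(a_i-e_i),\qquad \lambda_i(a,e)=\int_0^1\partial_i\varphi(e+s(a-e))\,ds .$$

The polynomials $\lambda_i(\cdot,e)$ form a compact subset of the open convex set of polynomials of degree less than $d$ that are positive on $Q$. So they lie in the convex hull of finitely many such polynomials $h_y$, $y\in Y$.

Consider linear functionals $L$ on the polynomials of degree at most $d$. Take a polytope of functionals that contains the evaluations at all points of $\Gamma$. Let $X$ be the part of it on which

$$L(1)=1,\quad L(\varphi)=0,\quad L(h_y)\ge\min_Qh_y,\quad \underline e_iL(h_y)\le L(a_ih_y)\le\overline e_iL(h_y).$$

Put $E_i(L)=\max_yL(a_ih_y)/L(h_y)$. The evaluations show that $\Gamma\subset E(X)$. If $e=E(L)$, then $e\in Q$, and applying $L$ to the identity above gives $\varphi(e)\ge0$. The segment from $e$ to the lowest corner of $Q$ therefore meets $\Gamma$. As $\Gamma$ is an antichain, it is the efficient frontier.

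A general semialgebraic set has no such defining polynomial. Its boundary may be singular, and its trade-off rates may tend to zero or infinity. The next section constructs multipliers in all cases.

## 3 Optimality Conditions

We begin with two auxiliary lemmas. In both of them, $\mathbb R\subset F\subset K$ are real closed, $u\in K$ is positive, and $v(u)\notin vF$. Let $F_1$ be the real closure of $F(u)$ in $K$, and put

$$\delta=\delta(u),\qquad \psi=1-\delta^2=\frac{4uu'}{(u+u')^2}\in P .$$

Fix a homomorphism $\ell:K^\times\to\mathbb Q$ that factors through $v$, vanishes on $F^\times$ and satisfies $\ell(u)=1$. We call $b\in K^\times$ *level* if $\ell(b)=0$.

**Lemma 3.1.** *For $c\in F_1^\times$ we have $c/c'-1\in B[1/\psi]\,\delta$. If $c$ is level, then $c/c'-1\in\mathfrak n\,\delta$.*

*Proof.* Let $\mathcal S=\{b\in\mathcal O:b-b'\in\mathfrak n\delta\}$. This is a ring containing $\mathbb R$. It contains the inverse of each of its elements outside $\mathfrak m$, so it is local with residue field $\mathbb R$.

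Let $b\in\mathcal O$ be a root of a polynomial with coefficients $s_j\in\mathcal S$, and suppose that $\operatorname{st}(b)$ is a simple root of the reduced polynomial. Then

$$0=(b-b')\sum_js_j\sum_{i=0}^{j-1}b^ib'^{\,j-1-i}+\sum_j(s_j-s_j')b'^{\,j}.$$

The factor multiplying $b-b'$ is a nonzero real number plus an element of $\mathfrak n$. It is thus a unit of $B$, and $b\in\mathcal S$. Since $\mathcal O$ is henselian, so is $\mathcal S$.

Let $F_0$ be the field generated by $F$ and all rational powers of $u$. A monomial $b=\beta u^\theta\in\mathcal O$ with $\beta\in F$ lies in $\mathcal S$. This is clear if $\theta=0$. Otherwise $b\in\mathfrak m$, and $b-b'=(b+b')\delta(u^\theta)\in\mathfrak n\delta$ by (2.2).

Nonzero monomials with different exponents have different values. So every element of $\mathcal O\cap F_0$ is a quotient of sums of monomials from $\mathcal O$, with denominator in $1+\mathfrak m$. Hence $\mathcal O\cap F_0\subset\mathcal S$. Lemma 2.1(i) and the universal property of the henselization now give $\mathcal O\cap F_1\subset\mathcal S$.

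Write $c=\beta u^\theta c_0$ with $\beta\in F$, $\theta=\ell(c)$ and $c_0\in F_1\cap(1+\mathfrak m)$. Then $c_0/c_0'-1\in\mathfrak n\delta$, which proves the second assertion. The element $\rho=u^\theta/(u^\theta)'$ lies in $B[1/\psi]$ by Remark 2.4(ii), and $\rho-1=(\rho+1)\delta(u^\theta)$. The first assertion follows. ∎

**Lemma 3.2.** *Let $x=\sum_{j=1}^na_jb_j'\in K\otimes_FK$ with all $b_j$ level, and put $\bar x=\sum_j|a_j|\,|b_j|'$. If $x$ vanishes in $K\otimes_{F_1}K$, then $x\in\bar x\,\mathfrak n[1/\psi]\,\delta$.*

*Proof.* We use induction on $n$. If the $b_j$ are linearly independent over $F_1$, all $a_j$ are zero. Otherwise, take a linear relation over $F_1$ and solve it for a term of largest absolute value. After renumbering,

$$b_1=\sum_{j>1}c_jb_j,\qquad c_j\in F_1,\qquad |c_jb_j|\le|b_1|.$$

The shorter sum $y=\sum_{j>1}(a_j+a_1c_j)b_j'$ also vanishes over $F_1$, and

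$$x-y=a_1b_1'\sum_{c_j\ne0}\Big(\frac{c_jb_j}{b_1}\Big)'\Big(1-\frac{c_j}{c_j'}\Big).$$

In each term, either $c_jb_j/b_1\in\mathfrak m$, or this element has value zero and $c_j$ is level. In both cases Lemma 3.1 puts the term in $\mathfrak n[1/\psi]\delta$. Hence $x-y\in\bar x\,\mathfrak n[1/\psi]\delta$.

Moreover,
$$0\preceq\bar y\preceq\bar x\Big(1+\sum_{c_j\neq0}c_j/c_j'\Big),$$
so $\bar y\in\bar xB[1/\psi]$ by Lemma 3.1. The induction hypothesis for $y$ finishes the proof. ∎

The next lemma turns a positive relation between differentials, which is an equation of Kuhn–Tucker type, into a positive relation between finite differences. Here $\Omega_{K/F}$ is the space of Kähler differentials.

**Lemma 3.3.** *Let $\mathbb R\subset F\subset K$ be real closed. Suppose that $\sum_{k=1}^mw_k\,db_k=0$ in $\Omega_{K/F}$, where $b_k,w_k\in K$ and all $w_k>0$. Then there are $q_1,\dots,q_m\in T$ such that*

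$$\sum_{k=1}^mq_k(b_k-b_k')=0\quad\text{in }K\otimes_FK. \tag{3.1}$$

*Proof.* We use induction on $m$, for all pairs $F\subset K$ at once. If $m=1$, then $b_1$ is algebraic over $F$. So $b_1\in F$ and $b_1=b_1'$. Now let $m\ge2$.

*Step 1: we may assume that $F$ is a Hahn field.* An equation $\sum_{j=1}^na_j\otimes c_j=0$ holds if and only if there are $\beta_{jl}\in F$ and $\hat c_l\in K$, $1\le j,l\le n$, with
$$c_j=\sum_l\beta_{jl}\hat c_l\quad\text{for all }j,\qquad \sum_ja_j\beta_{jl}=0\quad\text{for all }l.$$
Hence the existence of (3.1) with a given number of terms is a first-order property of the pair $(K,F)$.

Take a sufficiently saturated elementary extension $(K^*,F^*)$ of this pair. By Lemma 2.1(ii) and saturation, there is a copy $\hat F$ of $\mathbb R((vF))$ with $F\subset\hat F\subset F^*$. The hypothesis remains true in $\Omega_{K^*/\hat F}$. A relation (3.1) for $(K^*,\hat F)$ gives one for $(K^*,F^*)$, and hence one for $(K,F)$. So we assume that $F=\mathbb R((vF))$ and $K\subset\mathbb R((vK))$.

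*Step 2: normalization.* Suppose that a proper subfamily of the $db_k$ has a nontrivial relation with nonnegative coefficients. Subtracting the largest admissible multiple of it, we write the given relation as a sum of two nonnegative relations with smaller supports. The induction hypothesis then applies. So we assume that there is no such subfamily. In particular, no $b_k$ lies in $F$.

It now suffices to find (3.1) with coefficients in $P_0$, not all zero. Indeed, clear denominators and apply the map $ab'\mapsto a\,db$. This gives $\sum\mu(q_k)\,db_k=0$, so no $q_k$ can vanish.

Subtract from each series $b_k$ its terms with exponents in $vF$. If the result is negative, replace it by minus its reciprocal. These changes multiply $db_k$ by a positive element, and $b_k-b_k'$ by an element of $P$. After renaming and rescaling the weights and renumbering, we have

$$b_k>0,\qquad v(b_k)\notin vF,\qquad \sum_kw_k\frac{db_k}{b_k}=0,\qquad 0<w_k\le w_1=1. \tag{3.2}$$

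Put $u=b_1$, and use the notation $F_1,\delta,\psi,\ell$ introduced above. By (2.2), there is a real $\gamma>0$ such that

$$\delta(u^{\ell(b_k)})=\kappa_k\delta,\qquad|\kappa_k|\preceq\gamma\qquad(k\ge2).$$

Fix an integer $M>2\gamma+3$.

*Step 3: a monomial close to one.* Let $\chi:vK\to\mathbb Q$ be linear and zero on $vF$. Multiplying each term of a Hahn series by $\chi$ of its exponent defines an $F$-derivation $D$, and $\operatorname{st}(Db/b)=\chi(v(b))$ for $b\neq0$. So (3.2) gives

$$\sum_k\operatorname{st}(w_k)\,\chi(v(b_k))=0\qquad\text{for all such }\chi.$$

These linear equations have rational coefficients. Hence $\operatorname{st}(w)$ can be approximated by rational solutions $\theta\ge0$ with $\theta_1=1$, and with $\theta_k=0$ whenever $\operatorname{st}(w_k)=0$. Every such solution satisfies $\sum\theta_kv(b_k)\in vF$.

Choose a real $\tau>1$ close to $1$, and then $\theta$ close to $\operatorname{st}(w)$, so that

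$$z_k=\tau w_k-\theta_k>0\quad\text{for all }k,\qquad M\sum_kz_k<1.$$

There is a positive $\beta\in F$ such that $c=\beta\prod_kb_k^{\theta_k}$ lies in $1+\mathfrak m$. By (3.2),
$$\frac{dc}{c}+\sum_kz_k\frac{db_k}{b_k}=0.$$

*Step 4: induction over $F_1$.* From now on, sums and products run over $k\ge2$. In $\Omega_{K/F_1}$, let $\omega$ and $\omega_k$ be the logarithmic differentials of $c$ and $b_kc^M$. Since $db_1=0$ there, Step 3 yields

$$\Big(1-M\sum z_k\Big)\omega+\sum z_k\omega_k=0,\qquad\Big(1+M\sum\theta_k\Big)\omega=\sum\theta_k\omega_k .$$

Eliminating $\omega$ gives a relation with positive coefficients among the $m-1$ forms $\omega_k$. By the induction hypothesis and (2.1), there are elements $r_k$ of the set $T$ of $K\otimes_{F_1}K$ such that

$$\sum r_k\big(\delta(c^M)+\delta(b_k)\big)=0\qquad\text{over }F_1. \tag{3.3}$$

*Step 5: return to $F$.* The elements $\hat b_k=b_ku^{-\ell(b_k)}$ are level, and $\delta(\hat b_k)=\delta(b_k)$ over $F_1$. Over $F_1$, powers of $u$ can be moved from one tensor factor to the other. We can therefore lift each $r_k$ to an element of $T\subset K\otimes_FK$ all of whose right factors are level. With these lifts, put

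$$r=\sum r_k,\qquad x=\delta(c^M)+\sum\frac{r_k}{r}\,\delta(\hat b_k),\qquad \Delta=r\,(c^M+c'^M)\prod(\hat b_k+\hat b_k').$$

Expand $\Delta x$ without cancelling terms. Its right factors are level, it vanishes over $F_1$ by (3.3), and $\overline{\Delta x}=2\Delta$. By Lemma 3.2, $\psi^Nx\in\mathfrak n\delta$ for some $N$.

We also have $(1-\psi^N)\delta(c^M)\in\mathfrak n\delta$, because $1-\psi^N\in B\delta$ and $\delta(c^M)\in\mathfrak n$. Adding the two expressions gives

$$\delta(c^M)+\psi^N\sum\frac{r_k}{r}\,\delta(\hat b_k)=\varepsilon\delta\qquad\text{with }\varepsilon\in\mathfrak n. \tag{3.4}$$

We now express (3.4) through $\delta=\delta(b_1),\delta(b_2),\dots,\delta(b_m)$. Since $c\in1+\mathfrak m$, factoring $c^M-c'^M$ gives $\delta(c^M)=\kappa\,\delta(c)$ with $\kappa\in M+\mathfrak n$. By (2.1) and (2.2),

$$\delta(c)=\pi\big(\delta+\delta(c/u)\big),\qquad\pi\succeq\tfrac12,\qquad\delta(c/u)\in\sum P_0\,\delta(b_k),$$

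and

$$\delta(\hat b_k)=\pi_k\delta(b_k)-\kappa_k\delta,\qquad\pi_k\in P.$$

After substitution in (3.4), each $\delta(b_k)$ with $k\ge2$ has a coefficient in $P_0$. The coefficient of $\delta(b_1)$ is

$$\kappa\pi-\psi^N\sum\frac{r_k}{r}\kappa_k-\varepsilon\ \succeq\ \frac{M-1}{2}-\gamma-1>0,$$

so it lies in $P$. By Step 2, this proves the lemma. ∎

We next compare two points that may have different types. In $K_a\otimes_{\mathbb R}K_e$ we define $T$ and $T_0$ as before, with left factors in $K_a$ and right factors in $K_e$.

**Lemma 3.4.** *Let $A\subset\mathbb R^p$ be semialgebraic, let $\nu\in\{1,2,3\}$, and let $K\supset\mathbb R$ be an $|\mathbb R|^+$-saturated real closed field. Let $a,e\in K^p$ satisfy $a\in A$ and $e\notin A+C_\nu$. Then*

$$\sum_{i=1}^pq_i(a_i-e_i')=s\qquad\text{in }K_a\otimes_{\mathbb R}K_e \tag{3.5}$$

*for some $q_i,s\in T_0$. Moreover, we can have $s\in T$ if $\nu=1$, some $q_i\in T$ if $\nu=2$, and all $q_i\in T$ if $\nu=3$.*

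*Proof.* Let $Z\subset K^p$ be the set of points with the type of $e$. We may replace $e$ by any point of $Z$.

*Case 1: no $z\in Z$ satisfies $z\ge a$.* This always holds when $\nu=1$. For disjoint index sets $J,J'$, put

$$Z(J,J')=\{z\in Z:\ z_J=a_J,\ z_{J'}\ge a_{J'}\}.$$

Call a subset of $K^p$ *connected* if, whenever it is covered by two closed $K$-semialgebraic sets $D_1,D_2$ and misses $D_1\cap D_2$, it misses $D_1$ or $D_2$. We show by induction on $|J'|$ that every $Z(J,J')$ is connected.

Order the coordinates so that those in $J$ come first. Then $Z(J,\emptyset)$ is the directed intersection of the fibres over $a_J$ of the cylindrical cells over $\mathbb R$ that contain $e$. Each fibre is empty or a cell, so it is connected. Given $D_1,D_2$ as above, saturation provides one fibre that is covered by them and misses their intersection. Thus $Z(J,\emptyset)$ is connected.

For the induction step, let $D_1,D_2$ be as above for $Z(J,J'\cup\{i\})$. Its connected subset $Z(J\cup\{i\},J')$ misses one of them, say $D_2$. The closed sets

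$$D_1\cup\{z_i\le a_i\},\qquad D_2\cap\{z_i\ge a_i\}$$

then cover $Z(J,J')$ and have no common point in it. So $Z(J,J')$ misses one of these two sets. Consequently $Z(J,J'\cup\{i\})$ misses $D_1$ or $D_2$.

Now choose a minimal set $I$ with $Z(\emptyset,I)=\emptyset$. It is nonempty. We claim that

$$Z\big(J,\,I\setminus(J\cup\{k\})\big)\ne\emptyset\qquad\text{for all }J\subset I,\ k\in I\setminus J. \tag{3.6}$$

Every point of this set has $z_k<a_k$. For $J=\emptyset$, the claim follows from minimality. Suppose that it holds for $J$, and let $i,k\in I\setminus J$ be distinct. The connected set $Z(J,I\setminus(J\cup\{i,k\}))$ contains a point with $z_i\ge a_i$ and a point with $z_i<a_i$. It therefore contains a point with $z_i=a_i$, which proves the claim for $J\cup\{i\}$.

By (3.6), for each $k\in I$ there is $z^k\in Z$ that agrees with $a$ on $I\setminus\{k\}$ and has $z^k_k<a_k$. Fix $j\in I$, put $J=I\setminus\{j\}$, and replace $e$ by $z^j$. Then $e_J=a_J$ and $e_j<a_j$. The field $K_0=K_{a_J}$ lies in both $K_a$ and $K_e$.

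The coordinates of $a_J$ are algebraically independent over $\mathbb R$. Otherwise $a_k=\xi(a_{J\setminus\{k\}})$ for some $k\in J$ and some semialgebraic function $\xi$ over $\mathbb R$. The same equation would hold for $e$, hence for $z^k$, and would give $z^k_k=a_k$.

By saturation, some semialgebraic set $W$ over $\mathbb R$ contains $e$ but contains no $z$ with $z_I\ge a_I$. The semialgebraic function

$$\varphi(y)=\sup\{z_j:\ z\in W,\ z_J\ge y\},$$

with infinite values allowed, is nonincreasing. Its value $c=\varphi(a_J)$ satisfies $e_j\le c\le a_j$, so it is finite and lies in $K_0$. By algebraic independence, $a_J$ lies in an open semialgebraic set over $\mathbb R$ on which $\varphi$ is finite and analytic. Hence

$$dc+\sum_{i\in J}w_i\,da_i=0\quad\text{in }\Omega_{K_0/\mathbb R},\qquad w_i=-\partial_i\varphi(a_J)\ge0.$$

Apply Lemma 3.3 to the terms with nonzero coefficient. We obtain $q_j\in T$ and $q_i\in T_0$, $i\in J$, with
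$$q_j(c-c')+\sum_{i\in J}q_i(a_i-e_i')=0.$$
Put $q_i=0$ for $i\notin I$. Then (3.5) holds with

$$s=q_j\big[(a_j-c)+(c-e_j)'\big]\in T.$$

It remains to put every $q_i$ in $T$. Let $b_1b_2'$ be one term of $s$, and set
$$\xi=1+\sum|a_i|,\qquad \eta=1+\sum|e_i|,\qquad q=(b_1/\xi)(b_2/\eta)'.$$
Adding $q$ to each $q_i$ replaces the term $b_1b_2'$ by

$$q\Big[1+\sum(|a_i|+a_i)+\sum(|e_i|-e_i)'+(\xi-1)(\eta-1)'\Big]\in T.$$

All three sign conditions now hold.

*Case 2: some $z\in Z$ satisfies $z\ge a$.* Here $\nu\ne1$, and we may assume $e\ge a$. Let $I=\{i:e_i=a_i\}$ and $K_0=K_{a_I}$. The set $I$ is nonempty, and it contains every index if $\nu=3$.

Let $D$ be an $\mathbb R$-derivation of $K_0$, and extend it to $K_e$. Order $K((t))$ so that $t$ is positive and infinitesimal over $K$. The map $\exp(tD):K_e\to K((t))$ is an embedding of ordered fields over $\mathbb R$. So $\exp(tD)e$ has the type of $e$, and therefore

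$$\exp(tD)e-a\notin C_\nu$$

in the real closure of $K((t))$. For $i\in I$, the $i$th coordinate of this vector has the sign of $Da_i$. In particular, it is zero if $Da_i=0$.

Thus for $\nu=2$ no derivation satisfies $Da_I>0$, and for $\nu=3$ no derivation satisfies $Da\ge0$, $Da\ne0$. The linear theorems of Gordan and Stiemke hold over any ordered field. They give a relation $\sum_{i\in I}w_i\,da_i=0$ in $\Omega_{K_0/\mathbb R}$, with $w\ge0$, $w\neq0$ if $\nu=2$, and with $w>0$ if $\nu=3$. Lemma 3.3 now gives (3.5) with $s=0$ and the required signs. ∎

**Theorem 3.5** (Theorem of the alternative). *Let $A\subset\mathbb R^p$ be nonempty and semialgebraic. There is a convex cone $\mathcal C$, generated by finitely many nonnegative semialgebraic functions $\alpha_1\equiv1,\alpha_2,\dots,\alpha_m$ on $A$, with the following property. For every $e\in\mathbb R^p$ and $\nu\in\{1,2,3\}$, we have $e\notin A+C_\nu$ if and only if there are $\lambda_1,\dots,\lambda_p,\sigma\in\mathcal C$ such that*

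$$\sum_{i=1}^p\lambda_i(a)(a_i-e_i)=\sigma(a)\qquad\text{for all }a\in A \tag{3.7}$$

*and, everywhere on $A$,*

$$\sigma>0\ \text{ if }\nu=1,\qquad\sum_i\lambda_i>0\ \text{ if }\nu=2,\qquad\min_i\lambda_i>0\ \text{ if }\nu=3.$$

*Proof.* Sufficiency follows by comparing signs in (3.7) at a point $a$ with $e-a\in C_\nu$.

For necessity, fix $\nu$ and a field $K$ as in Lemma 3.4. In an identity (3.5), the left factors are values of semialgebraic functions at $a$, and the right factors are values of semialgebraic functions at $e$. The identity is a formal consequence of finitely many $\mathbb R$-linear relations among its left factors and among its right factors. These relations, and the positivity of the factors of $q_i$ and $s$, hold on semialgebraic sets $W\ni a$ and $W'\ni e$ defined over $\mathbb R$. So (3.5) holds as an identity of functions on $W\times W'$, with the stated signs.

By saturation, finitely many of these products cover $A\times(\mathbb R^p\setminus(A+C_\nu))$. Take the left factors of the corresponding $q_i$ and $s$, and extend each by zero outside its set $W$. Do this for all three values of $\nu$, and add the constant $1$. These are the functions $\alpha_l$.

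Given a real point $e\notin A+C_\nu$, add the identities of all products with $e\in W'$, evaluating their right factors at $e$. The corresponding sets $W$ cover $A$, so we obtain (3.7) with the required signs. ∎

Apply Theorem 3.5 to $A=G(S)$. Let $V$ be the finite-dimensional space of functions on $A$ spanned by all $\alpha_l$ and $a_i\alpha_l$. Choose points $x^1,\dots,x^N\in S$ with two properties:

- a function in $V$ that vanishes at every $G(x^k)$ is zero;
- every zero pattern of $(\alpha_1,\dots,\alpha_m)$ on $A$ occurs at some $G(x^k)$.

Let $H$ be the nonnegative $N\times m$ matrix with entries $H_{kl}=\alpha_l(G(x^k))$. These data depend only on the problem (VP).

**Theorem 3.6.** *A point $\bar x\in S$ is a weakly efficient solution of the semialgebraic problem (VP) if and only if there are $t^1,\dots,t^p,s\in\mathbb R^m_+$ such that, for $k=1,\dots,N$,*

$$\sum_{i=1}^p(Ht^i)_k\big(G_i(x^k)-G_i(\bar x)\big)=(Hs)_k, \tag{3.8}$$

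$$\sum_{i=1}^p(Ht^i)_k\ge1. \tag{3.9}$$

*It is an efficient solution if and only if the same holds with (3.9) replaced by $(Ht^i)_k\ge1$ for all $i$ and $k$.*

*Proof.* Write $\lambda_i=\sum_lt^i_l\alpha_l$ and $\sigma=\sum_ls_l\alpha_l$. By the first property of the points $x^k$, (3.8) is equivalent to (3.7) with $e=G(\bar x)$. By the second, a function in $\mathcal C$ is positive on $A$ if it is positive at every $G(x^k)$. Since (3.8) is homogeneous, the result follows from Theorem 3.5 with $\nu=2$ and $\nu=3$. ∎

**Remark 3.7.** For a convex problem, weak efficiency is certified by constant weights. In the parametric conditions of [2], the weights are in effect nonnegative combinations of the denominators. Theorem 3.5 supplies finitely many such denominators for every semialgebraic problem. They may be discontinuous, and they depend on the whole problem rather than on derivatives at $\bar x$.

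## 4 Fractional Representations

We now use the functions $\alpha_l$ as the denominators of a problem (LFVP).

**Theorem 4.1.** *A nonempty set $U\subset\mathbb R^p$ is the upper image of a problem (LFVP) satisfying (a)–(c) if and only if it is a semialgebraic upper set. A set $\Gamma\subset\mathbb R^p$ is the efficient frontier of such a problem if and only if it is a semialgebraic antichain.*

*Proof.* Necessity follows from (1.1) and quantifier elimination.

Conversely, write $U=A+\mathbb R^p_+$ with $A$ semialgebraic, and take $\alpha_l$, $\mathcal C$ and $V$ as above. Call $\Sigma\subset\{1,\dots,m\}$ a *cover* if $\sum_{l\in\Sigma}\alpha_l>0$ on $A$. In the dual space of $V$, define

$$X=\Big\{L:\ L(\alpha_l)\ge0\text{ for all }l,\quad\sum_{l\in\Sigma}L(\alpha_l)\ge1\text{ for all covers }\Sigma\Big\}, \tag{4.1}$$

and put

$$E_i(L)=\max_{1\le l\le m}\frac{L(a_i\alpha_l)}{L(\alpha_l)}.$$

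Conditions (a)–(c) hold, since $\{1\}$ is a cover. The definition of $X$ also gives

$$L(\sigma)>0\quad\text{for all }L\in X\text{ and all }\sigma\in\mathcal C\text{ that are positive on }A. \tag{4.2}$$

For $a\in A$, a large multiple of the evaluation at $a$ lies in $X$ and has objective value $a$. So the upper image contains $U$.

Suppose that $E(L)\le e$ for some $L\in X$ and $e\notin U$. Then $L(\alpha_l(a_i-e_i))\le0$ for all $i$ and $l$. Applying $L$ to (3.7) with $\nu=1$ gives $L(\sigma)\le0$, contrary to (4.2).

For the second assertion, take $U=\Gamma+\mathbb R^p_+$, or $U=\mathbb R^p$ if $\Gamma$ is empty. ∎

The next theorem covers every problem (VP) with $S$ compact and $G$ continuous.

**Theorem 4.2.** *Let $R>0$, and let $A\subset[-R,R]^p$ be nonempty, compact and semialgebraic. Then $A+\mathbb R^p_+$ is the upper image of a problem (LFVP) satisfying (a)–(c) in which $X$ is a polytope and $|f_i|\le Rh_i$ on $X\times Y$.*

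*Proof.* For each cover $\Sigma$, let $V_\Sigma$ be the span of the functions $\alpha_l$ and $a_i\alpha_l$ with $l\in\Sigma$. Let $X_\Sigma$ be the polytope of linear functionals $L_\Sigma$ on $V_\Sigma$ that satisfy

$$\sum_{l\in\Sigma}L_\Sigma(\alpha_l)=1,\qquad|L_\Sigma(a_i\alpha_l)|\le R\,L_\Sigma(\alpha_l)\quad(l\in\Sigma,\ 1\le i\le p).$$

Put $X=\prod_\Sigma X_\Sigma$. Let $E_i$ be the maximum of $L_\Sigma(a_i\alpha_l)/L_\Sigma(\alpha_l)$ over all covers $\Sigma$ and all $l\in\Sigma$. Normalized evaluations show that $A\subset E(X)$.

Let $e\notin A+\mathbb R^p_+$. This set is closed, so $e+(\epsilon,\dots,\epsilon)$ also lies outside it for some $\epsilon>0$. Theorem 3.5 with $\nu=1$ gives

$$\sum_i\lambda_i\,(a_i-e_i)=\sigma+\epsilon\sum_i\lambda_i .$$

Write $\sigma$ and the $\lambda_i$ as nonnegative combinations of the $\alpha_l$. Let $\Sigma$ consist of the indices that occur with a positive coefficient in at least one of them. Then $\Sigma$ is a cover, and every $\alpha_l$ with $l\in\Sigma$ has a positive coefficient on the right. So each $L_\Sigma\in X_\Sigma$ is positive on the right side. If some point of $X$ had $E\le e$, its component $L_\Sigma$ would be nonpositive on the left side. Hence no such point exists. ∎

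We turn to positive denominators, as assumed in [2]. We say that $\Gamma\subset\mathbb R^p$ has *uniformly bounded trade-offs* if there is $M>0$ such that

$$\max_i(a_i-e_i)\le M\max_i(e_i-a_i)\qquad\text{for all }a,e\in\Gamma. \tag{4.3}$$

**Theorem 4.3.** *Every nonempty semialgebraic set $\Gamma\subset\mathbb R^p$ with uniformly bounded trade-offs is the efficient frontier of a problem (LFVP) whose denominators are all positive on $X$. The polyhedron $X$ may be unbounded.*

*Proof.* For $\epsilon>0$, define an invertible linear map $g_\epsilon$ and a cone $C^\epsilon$ by

$$(g_\epsilon d)_k=d_k+\epsilon\sum_id_i,\qquad C^\epsilon=g_\epsilon^{-1}(\mathbb R^p_+)\supset\mathbb R^p_+.$$

Every nonzero $d\in C^\epsilon$ has $\sum_id_i>0$. Fix $\epsilon<1/(2pM)$ and put $W=\operatorname{int}C^{2\epsilon}$. Then $C^\epsilon\setminus\{0\}\subset W$. Each $d\in W$ satisfies

$$\max_id_i>0,\qquad\max_i(-d_i)\le2\epsilon p\max_id_i.$$

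By (4.3), no difference of two points of $\Gamma$ lies in $W$.

Let $U=\Gamma\cup(\Gamma+W)$. Then $U+C^\epsilon=U$. Points of the open set $\Gamma+W$ are not minimal in $U$. Points of $\Gamma$ are minimal, since $U+C_3\subset\Gamma+W$. So it suffices to realize $U$ as an upper image.

Apply Theorem 3.5 with $\nu=1$ to the upper set $g_\epsilon U$, and regard the $\alpha_l$ as functions on $U$. For each $e\notin U$ we obtain (3.7) on $U$, with $\sigma>0$ and

$$\lambda_i=\tilde\lambda_i+\epsilon\Lambda,\qquad\tilde\lambda_i\in\mathcal C,\qquad\Lambda=\sum_k\tilde\lambda_k>0.$$

Partition $U$ into nonempty sets $U_1,\dots,U_r$ according to the zero pattern of the $\alpha_l$, and choose $a^j\in U_j$. Replace the generators of $\mathcal C$ by the nonzero products $\alpha_l1_{U_j}$. Each new generator is positive on one $U_j$ and zero elsewhere. On each $U_j$, divide (3.7) by the constant $\Lambda(a^j)$. All the multipliers $\lambda_i$ then lie in

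$$\Pi=\{\lambda\in\mathcal C:\ \epsilon\le\lambda(a^j)\le1+\epsilon,\ j=1,\dots,r\}.$$

The set $\Pi$ does not depend on $e$. It is a polytope, because the upper bounds bound the coefficient of every generator. Its members are positive on all of $U$, because of the lower bounds.

Let $h_y$, $y\in Y$, be the vertices of $\Pi$. Define $X$ by (4.1), with $A=U$ and the new generators, and put

$$E_i(L)=\max_{y\in Y}\frac{L(a_ih_y)}{L(h_y)}.$$

The denominators are positive by (4.2). Multiples of evaluations give $U\subset E(X)$. If $E(L)\le e$ with $e\notin U$, then $L(\lambda_i(a_i-e_i))\le0$ for each $i$, since $\lambda_i\in\Pi$. This gives $L(\sigma)\le0$, contrary to (4.2). ∎

For example, every nonempty semialgebraic subset of the hyperplane $\sum_ie_i=0$ is an efficient frontier of a problem with positive denominators.

**Remark 4.4.** Vanishing denominators cannot be excluded in Theorems 4.1 and 4.2. Suppose that all denominators are positive.

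If $(0,1)$ and $(1,0)$ lie in the upper image, the midpoint of two corresponding solutions has $E<(1,1)$. So $\{(0,1),(1,0)\}+\mathbb R^2_+$ is not an upper image. If $X$ is also bounded, every objective value lies above an efficient one, so these two points cannot form the frontier. Thus unbounded polyhedra are needed in Theorem 4.3.

Condition (4.3) cannot simply be dropped either. On a segment from a solution with value $(0,0)$ to one with value $(1,-1)$, we have $E\le(c_1s,-c_2s)$ at parameter $s$, with constants $c_1,c_2>0$. For small $s>0$ this dominates a point of the curve $e_2=-e_1^3$. That curve is therefore not a frontier with positive denominators.

## 5 Duality

With the points $x^k$ and the matrix $H$ of Theorem 3.6, we associate with (VP) the dual problem

$$\text{(FD)}\qquad\max\ (e_1,\dots,e_p)^T\quad\text{s.t. }\ e_it^i_l\le r^i_l\ \text{ for all }i,l,\qquad(t,r)\in\mathcal D.$$

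Here $\mathcal D$ is the polyhedron of all $t^1,\dots,t^p\in\mathbb R^m_+$ and $r^1,\dots,r^p\in\mathbb R^m$ such that, for $k=1,\dots,N$,

$$\sum_{i=1}^p\big[(Ht^i)_kG_i(x^k)-(Hr^i)_k\big]=0,\qquad\sum_{i=1}^p(Ht^i)_k\ge1.$$

Thus (FD) is the parametric form of a generalized linear fractional program with objectives $\min_l r^i_l/t^i_l$.

**Theorem 5.1** (Weak duality). *If $x\in S$ and $(e,t,r)$ is feasible for (FD), then $G(x)<e$ cannot hold.*

*Proof.* Put $\lambda_i=\sum_lt^i_l\alpha_l$ and $\sigma=\sum_{i,l}(r^i_l-e_it^i_l)\alpha_l$. These functions lie in $\mathcal C$. By the choice of the points $x^k$, they satisfy (3.7) and $\sum_i\lambda_i>0$ on $G(S)$. Now apply Theorem 3.5 with $\nu=2$. ∎

**Theorem 5.2** (Strong duality). *The objective values of (FD) are exactly the points outside $G(S)+C_2$. In particular, for every weakly efficient solution $\bar x$ of (VP), there is a weakly efficient solution of (FD) with value $G(\bar x)$.*

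*Proof.* Theorem 5.1 gives one inclusion. Let $e\notin G(S)+C_2$, and let $t^i$ and $s$ be nonnegative coefficient vectors of the functions given by Theorem 3.5. Scale them so that (3.9) holds. Put $r^1=e_1t^1+s$, and $r^i=e_it^i$ for $i>1$. Then $(e,t,r)$ is feasible for (FD). If $e=G(\bar x)$, Theorem 5.1 shows that no dual value is larger in every component. ∎

**Theorem 5.3** (Converse duality). *Suppose that $G(S)+\mathbb R^p_+$ is closed. If $(e,t,r)$ is a weakly efficient solution of (FD), then (VP) has a weakly efficient solution $\bar x$ with $G(\bar x)\le e$.*

*Proof.* For $\epsilon>0$, the point $e+(\epsilon,\dots,\epsilon)$ is not a dual value. By Theorem 5.2 it lies in $G(S)+C_2$. Closedness gives $\bar x\in S$ with $G(\bar x)\le e$. A point $x\in S$ with $G(x)<G(\bar x)$ would contradict Theorem 5.1. ∎

**Remark 5.4.** The functions $\alpha_l$ are obtained by a compactness argument. Our results establish the existence of finite exact representations and duals, but give no explicit bound on their size and no efficient algorithm for (VP).

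## References

[1] J. von Neumann, A model of general economic equilibrium, *Review of Economic Studies* 13 (1945) 1–9.

[2] Y. Gao and W. Rong, Optimality conditions and duality in multiobjective generalized fractional programming with generalized convexity, *Pacific Journal of Optimization* 5 (2009).

[3] W.E. Schmitendorf, Necessary conditions and sufficient conditions for static minmax problems, *Journal of Mathematical Analysis and Applications* 57 (1977) 683–693.

[4] J.-P. Crouzeix, J.A. Ferland and S. Schaible, Duality in generalized linear fractional programming, *Mathematical Programming* 27 (1983) 342–354.

[5] D.H. Yuan, X.L. Liu, A. Chinchuluun and P.M. Pardalos, Nondifferentiable minimax fractional programming problems with $(C,\alpha,\rho,d)$-convexity, *Journal of Optimization Theory and Applications* 129 (2006) 185–199.

[6] C. Gerth and P. Weidner, Nonconvex separation theorems and some applications in vector optimization, *Journal of Optimization Theory and Applications* 67 (1990) 297–320.

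[7] V. Magron, D. Henrion and J.-B. Lasserre, Semidefinite approximations of projections and polynomial images of semialgebraic sets, arXiv:1507.06143.

[8] J. Nie and Z. Yang, The multi-objective polynomial optimization, arXiv:2108.04336.

[9] C. Scheiderer, Spectrahedral shadows, *SIAM Journal on Applied Algebra and Geometry* 2 (2018) 26–44.

[10] M. de Oliveira Oliveira and P. Pudlák, Representations of monotone Boolean functions by linear programs, in *32nd Computational Complexity Conference*, 2017, pp. 3:1–3:14.

[11] G. Ashkenazi-Golan, E. Solan and A. Zseleva, Characterizing the value functions of polynomial games, arXiv:1910.06798.

[12] G. Vigeral and Y. Viossat, Semi-algebraic sets and equilibria of binary games, arXiv:1601.01895.

[13] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *Journal of Computer and System Sciences* 43 (1991) 441–466.

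[14] J. Gouveia, P.A. Parrilo and R.R. Thomas, Lifts of convex sets and cone factorizations, *Mathematics of Operations Research* 38 (2013) 248–264.

[15] C. Scheiderer, Second-order cone representation for convex sets in the plane, arXiv:2004.04196.

[16] S. Basu, A. Gabrielov and N. Vorobjov, Semi-monotone sets, arXiv:1004.5047.

[17] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[18] D. Marker, *Model Theory: An Introduction*, Springer, New York, 2002.

[19] A.J. Engler and A. Prestel, *Valued Fields*, Springer, Berlin, 2005.

[20] I. Kaplansky, Maximal fields with valuations, *Duke Mathematical Journal* 9 (1942) 303–321.

[21] G.H. Hardy, J.E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, Cambridge, 1952.
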